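# A Completeness Theorem for the Axioms of Clustering Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Ben-David proposed four axioms for clustering-quality measures and showed that they can be satisfied together. They observed that axioms should also be sound and complete, but that neither property can be formulated until the quality of a clustering has a meaning independent of the axioms.

We supply such a meaning and prove both properties. A clustering is conclusive to the extent that the cluster of a point can be identified from a noisy observation of that point. Our main theorem says that Kleinberg's consistent changes are *exactly* the changes of distance that never increase the Bayes error of this task, whatever the frequencies of the points and whatever the isotropic unimodal noise. The same holds for conditional entropy. Consequently, a comparison of two clusterings follows from the four axioms if and only if it holds in every noise model, after a choice of names and of a unit of length.

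Independence of the model is essential. If only Gaussian noise is admitted, an impossibility theorem returns, and no system of axioms about boundedly many points is both sound and complete.

## 1 Introduction

Kleinberg [13] proved that no clustering function is scale invariant, rich and consistent. In their response, Ackerman and Ben-David [1] transfer these principles to *clustering-quality measures* (CQMs), add isomorphism invariance, and show that the contradiction disappears.

Freedom from contradiction does not make the axioms correct. Section 4.2 of [1] asks for *soundness*, that the axioms be true of clustering quality, and for *completeness*, that they imply everything that is true of it. Having no semantics against which to test these, the authors check a list of examples. Later work has added examples [16], adapted the axioms to graphs [15], and found other ways around Kleinberg's theorem [7, 14, 20, 23]. Several of these ways modify Consistency, the principle that shrinking within-cluster distances and stretching between-cluster distances can only strengthen a clustering. We know of no earlier derivation of this principle as the exact content of an independent notion of quality.

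We use a notion that is familiar in statistics. Draw a data point, observe it with measurement error, and ask how well its cluster can be identified. Criteria of this kind, for particular models, appear in [21, 22]. A general theory should not commit to a model, so we accept a comparison only when it holds for all frequencies of the points and all isotropic unimodal error laws.

Theorem 1 shows that the changes that pass this test are precisely the consistent ones. It covers all distance functions and any number of clusters. Theorem 2 deduces that the axioms of [1] are sound and complete for comparisons of quality. The difficulty in soundness is that a consistent change is only a list of inequalities between distances. It offers no evident way of turning a classifier for the old data into one for the new data.

Our tools come from work on the Kneser–Poulsen conjecture. Csikós [8, 9] differentiated the volumes of unions of balls, and of more general "flowers", along motions of the centers. Bezdek and Connelly [5] showed that the motion may use two extra dimensions. Lemma 1 is a smooth form of these two ideas. Aishwarya and Li [2] (see also [3]) proved that a contraction cannot increase entropy after Gaussian noise is added. For finite sets and Shannon entropy, this is the soundness half of Theorem 1 in the case of singleton clusters and Gaussian noise. Section 7 uses the interpolation method behind the inequalities of Gordon [11] and Kahane [12].

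*Paper outline:* Sections 2 and 3 fix notation and recall the axioms. Section 4 defines the semantics, and Section 5 proves soundness and completeness. Section 6 derives a new family of CQMs. Section 7 examines what happens when the noise is restricted to be Gaussian, and determines which decision problems respect Consistency.

## 2 Definitions and Notation

Let $X$ be a set of $n$ points. A *distance function* $d$ on $X$ is symmetric, zero on the diagonal and positive elsewhere. The triangle inequality is not assumed. We call $d$ *Euclidean* if $d(x,y)=|p_x-p_y|$ for some points $p_x$ of a Euclidean space.

A *clustering* is a partition $C=\{C_1,\dots,C_k\}$ of $X$. We always assume $k\ge2$, and call $C$ *non-trivial* if $k<n$. We write $c(x)$ for the index of the cluster of $x$, and $x\sim_C y$ if $c(x)=c(y)$.

A distance function $d'$ is a *$(C,d)$-consistent variant* if $d'(x,y)\le d(x,y)$ whenever $x\sim_C y$, and $d'(x,y)\ge d(x,y)$ otherwise.

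Subscripts on the functions $F$ and $G$ denote partial derivatives. Standard basis vectors are written $e_i$, and $\mathbf 1$ is the all-ones vector.

## 3 The Axioms of Ackerman and Ben-David

A *measure* assigns a number $m(C,d)\ge0$ to each non-trivial clustering, with larger values being better. A *CQM* is a measure that satisfies the following axioms.

**Scale Invariance:** $m(C,\lambda d)=m(C,d)$ for all $\lambda>0$.

**Consistency:** $m(C,d')\ge m(C,d)$ for every $(C,d)$-consistent variant $d'$.

**Richness:** every non-trivial $C$ is the unique maximizer of $m(\cdot,d)$ for some $d$.

**Isomorphism Invariance:** renaming the points, in both $C$ and $d$, does not change $m$.

*Discussion:* In [1] the last axiom is written out for renamings that preserve $d$. We use all renamings, in line with its stated purpose. The two invariance axioms express conventions, namely that units and names carry no information. Richness is an existence requirement. Consistency is the axiom that says what makes a clustering better, and so it is the one that a semantics has to explain.

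## 4 A Semantics for Clustering Quality

### 4.1 Noise Models and Scores

Suppose that the points are located at $p_x\in\mathbf R^N$.

**Definition 1** (Noise Model). *A noise model assigns to each $x\in X$ a weight $w_x\ge0$, with $\sum_x w_x=1$, and a probability density on $\mathbf R^N$ that is a non-increasing function of $|z|$. A point $x$ is drawn with probability $w_x$, and we observe $p_x$ plus an error drawn from the density of $x$.*

Write $h_x(|z|^2)$ for $w_x$ times this density. The joint density of the cluster $i$ and the observation $z$ is
$$f_i(z)=\sum_{x\in C_i}h_x(|z-p_x|^2).$$

**Definition 2** (Score). *A score is a continuous convex function $F:[0,\infty)^k\to\mathbf R$ that is positively homogeneous of degree one. Its value in a noise model is*
$$V_F(p)=\int_{\mathbf R^N}F(f_1(z),\dots,f_k(z))\,dz.$$
*A score is submodular if $F(u\vee v)+F(u\wedge v)\le F(u)+F(v)$ for all $u,v$, where $\vee$ and $\wedge$ act coordinatewise. It is non-degenerate if there are no $i\ne j$ for which it is linear on the quadrant spanned by $e_i,e_j$.*

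For example, if an action $a$ has bounded utility $U(a,i)$ when the cluster is $i$, then the best expected utility is $V_F$ for $F(u)=\sup_a\sum_iU(a,i)u_i$. The two main scores are these.

- **Accuracy:** $F(u)=\max_iu_i$. Then $1-V_F$ is the Bayes error.
- **Information:** $F(u)=\sum_iu_i\log\big(u_i/\sum_j u_j\big)$. Then $-V_F$ is the conditional entropy of the cluster given the observation.

Both are non-degenerate and submodular. For information, $F_{ij}=-1/\sum_l u_l$ when $i\ne j$.

We use three elementary facts. First, by homogeneity, the normalization $\sum w_x=1$ can be ignored in comparisons.

Second, $|F(u)|=O(|u|)$. Hence $V_F$ is continuous under $L^1$ convergence of the $f_i$, by the generalized dominated convergence theorem.

Third, scores can be smoothed. Let $\lambda_1,\dots,\lambda_k$ be independent, with a smooth density supported in $[1,1+\epsilon]$, and put
$$F^\epsilon(u)=\mathbf E\,F(\lambda_1u_1,\dots,\lambda_ku_k).$$
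This is a score, it is submodular if $F$ is, and it tends to $F$ uniformly on bounded sets. In logarithmic coordinates it is a convolution. It is therefore smooth on $(0,\infty)^k$, with $u_iF^\epsilon_i$ and $u_iu_jF^\epsilon_{ij}$ both $O(|u|)$. Homogeneity gives
$$\sum_j u_jF^\epsilon_{ij}(u)=0. \tag{1}$$
For $k=2$, convexity and (1) give $F^\epsilon_{12}\le0$. Thus *every score on two clusters is submodular*.

### 4.2 Realizing Distance Functions

To compare two distance functions, we place both in a Euclidean space.

**Definition 3** (Realization). *A realization of $(d,d')$ is a pair of maps $p,p':X\to\mathbf R^N$ such that:*

1. *for one positive, strictly increasing function $g$ and all $x\ne y$, we have $|p_x-p_y|=g(d(x,y))$ and $|p'_x-p'_y|=g(d'(x,y))$;*
2. *the points $(p_x,p'_x)\in\mathbf R^{2N}$ span an affine subspace of dimension at most $N+2$.*

Every pair has a realization. Take $N=n-1$ and $g(t)=\sqrt{L+t^2}$. For large $L$, both sets of distances are those of a nearly regular simplex.

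For Euclidean data we may take $g(t)=t$. If both data sets lie in $\mathbf R^D\subseteq\mathbf R^N$, condition 2 holds as soon as $N\ge\min(2D-2,\,n-3)$. In particular, it is no restriction on the line or in the plane. It is also unnecessary for Gaussian noise (Section 7).

We do not remove condition 2 in general. Without it, soundness for singleton clusters and noise uniform on balls would include the Kneser–Poulsen conjecture; see [4, 5] for known cases.

## 5 Soundness and Completeness

### 5.1 The Meaning of Consistency

**Theorem 1.** *Let $C$ be a clustering, let $d,d'$ be distance functions, and let $(p,p')$ be any realization of them. The following are equivalent.*

*(a) $d'$ is a $(C,d)$-consistent variant.*

*(b) For every submodular score $F$, $V_F(p')\ge V_F(p)$ in every noise model.*

*(c) For some non-degenerate score $F$, $V_F(p')\ge V_F(p)$ in every noise model.*

*In particular, a change is consistent if and only if it never increases the Bayes error, and if and only if it never increases the conditional entropy.*

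We first prove a variation formula, adapting [5, 8, 9].

**Lemma 1.** *Let $G:\mathbf R^X\to\mathbf R$ be smooth, and zero whenever all of its arguments exceed some constant. For $x\ne y$, suppose that $G_{xy}\ge0$ if $x\sim_Cy$, and $G_{xy}\le0$ otherwise. Put*
$$\Phi(p)=\int_{\mathbf R^N}G\big((|z-p_x|^2)_{x\in X}\big)\,dz.$$
*If $(p,p')$ realizes a consistent change, then $\Phi(p')\ge\Phi(p)$.*

*Proof.* For a configuration $q$ in $\mathbf R^{N+2}$, let $r(z)=(|z-q_x|^2)_{x\in X}$ and
$$\Psi(q)=-\int_{\mathbf R^{N+2}}\sum_yG_y(r(z))\,dz.$$
The integrand is smooth and compactly supported. So $\Psi$ is smooth, and it depends only on the distances between the $q_x$.

If $q$ lies in $\mathbf R^N$, we integrate first over the last two coordinates, in polar form. Since
$$-\pi\int_0^\infty\frac{d}{ds}G(r+s\mathbf 1)\,ds=\pi G(r),$$
we obtain $\Psi(q)=\pi\Phi(q)$.

Next we join $p$ to $p'$. Translate both to have centroid zero, and let $K,K'$ be their Gram matrices. Then $K+K'$ is the Gram matrix of the points $(p_x,p'_x)$. Its range $W$ has dimension at most $N+2$, and we regard $W$ as a subspace of $\mathbf R^{N+2}$. Put
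$$K_t=(1-t)K+tK',\qquad q_x(t)=K_t^{1/2}e_x\in W.$$
This path is continuous on $[0,1]$. It is smooth on $(0,1)$, where $K_t$ is positive definite on $W$. Its endpoints are congruent to $p$ and $p'$, and
$$\frac d{dt}|q_x-q_y|^2=\delta_{xy}:=|p'_x-p'_y|^2-|p_x-p_y|^2.$$

Let $v_x=dq_x/dt$. Differentiating under the integral gives
$$\frac{d\Psi}{dt}=2\sum_{x,y}\int G_{xy}(r(z))\,\langle z-q_x,v_x\rangle\,dz.$$
For each $x$, the derivative of $z\mapsto G_x(r(z))$ in the direction $v_x$ has integral zero:
$$0=2\sum_y\int G_{xy}(r(z))\,\langle z-q_y,v_x\rangle\,dz.$$
Subtract these identities from the previous one. The terms with $x=y$ cancel, and we are left with
$$\frac{d\Psi}{dt}=2\sum_{x\ne y}\langle q_y-q_x,v_x\rangle\int G_{xy}(r(z))\,dz=-\sum_{\{x,y\}}\delta_{xy}\int G_{xy}(r(z))\,dz,$$
where the last sum is over unordered pairs of distinct points.

Within a cluster, $\delta_{xy}\le0$ and $G_{xy}\ge0$. Between clusters, both signs are reversed. Hence $d\Psi/dt\ge0$, and $\pi\Phi(p')\ge\pi\Phi(p)$. □

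*Proof of Theorem 1.* **(a) implies (b).** Each $h_x(|z|^2)$ is an $L^1$ limit of non-negative combinations of indicators of centered balls. By $L^1$ continuity, we may therefore assume that each $h_x$ is smooth, non-negative and non-increasing on $\mathbf R$, and zero for large arguments.

The $f_i$ are now bounded and compactly supported. So it suffices to prove the inequality with $F$ replaced by
$$\tilde F(u)=F^\epsilon(u+\epsilon\mathbf 1)-F^\epsilon(\epsilon\mathbf 1),$$
and then let $\epsilon\to0$. This function is smooth near $[0,\infty)^k$ and vanishes at $0$. Convexity gives $\tilde F_{ii}\ge0$, and submodularity gives $\tilde F_{ij}\le0$ for $i\ne j$. Let
$$G(r)=\tilde F\Big(\sum_{x\in C_1}h_x(r_x),\ \dots,\ \sum_{x\in C_k}h_x(r_x)\Big).$$
For $x\ne y$,
$$G_{xy}=\tilde F_{c(x)c(y)}\,h_x'(r_x)\,h_y'(r_y),$$
and $h_x'h_y'\ge0$. Lemma 1 applies and gives (b).

**(b) implies (c).** Take $F$ to be accuracy.

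**(c) implies (a).** Let $F$ be non-degenerate, and suppose that (a) fails. We construct a model with $V_F(p')<V_F(p)$. Points that are not mentioned get weight zero. Let $B_x$ be the ball of radius $\rho$ about the location of $x$. We use the fact that a convex function which meets a chord at its midpoint is affine along that chord.

*Between-cluster pairs:* Suppose that $a\in C_i$ and $b\in C_j$, with $i\ne j$, have moved closer. Choose $\rho$ with $|p'_a-p'_b|<2\rho<|p_a-p_b|$, and let $h_a$ and $h_b$ be the indicator of $[0,\rho^2]$. In both configurations,
$$V_F=\text{const}-\big(F(e_i)+F(e_j)-F(e_i+e_j)\big)\operatorname{vol}(B_a\cap B_b),$$
with the same constant. The coefficient in parentheses is positive by non-degeneracy. The intersection is empty for $p$ and has positive volume for $p'$.

*Within-cluster pairs:* Suppose that $a,a'\in C_i$ have moved apart. Choose $\rho$ with $|p_a-p_{a'}|<2\rho<|p'_a-p'_{a'}|$, and any $b\in C_j$ with $j\ne i$. The convex function $\phi(s)=F(se_i+e_j)$ is not affine on $[0,\infty)$. Hence, for some $s>0$,
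$$\gamma:=\phi(2s)-2\phi(s)+\phi(0)>0.$$
Let $h_a$ and $h_{a'}$ be $s$ times the indicator of $[0,\rho^2]$. Let $h_b$ be the indicator of $[0,R^2]$, with $R$ so large that the $R$-ball about $b$ contains $B_a\cup B_{a'}$ in both configurations. Then
$$V_F=\text{const}+\gamma\operatorname{vol}(B_a\cap B_{a'}).$$
This intersection has positive volume for $p$ and is empty for $p'$. □

For any two clusters, a consistent change can even be undone by adding randomness to the observation.

**Corollary 1.** *Let $(p,p')$ realize a consistent change. Fix a noise model and two clusters of positive weight. Let $P_1,P_2$ and $P_1',P_2'$ be the laws of the observation given these clusters, before and after the change. Then a single Markov kernel maps $P_1'$ to $P_1$ and $P_2'$ to $P_2$.*

*Proof.* Blackwell's theorem [6] says that such a kernel exists if every continuous, convex, homogeneous function of the two densities has at least as large an integral for $(P'_1,P'_2)$ as for $(P_1,P_2)$. Every score on two clusters is submodular, so this follows from Theorem 1 applied to the two clusters. □

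### 5.2 The Four Axioms

**Definition 4** (Dominance). *We say that $d'$ is at least as conclusive as $d$ for $C$ if, in a realization of $(d,d')$, the Bayes error under $d'$ is at most that under $d$ in every noise model. We say that $(C',d')$ dominates $(C,d)$ if this holds after rescaling $d'$ and renaming the points so that $C'$ becomes $C$.*

By Theorem 1, this relation does not depend on the realization. It is also unchanged if accuracy is replaced by any other non-degenerate submodular score.

**Theorem 2.** *For non-trivial clusterings, $m(C',d')\ge m(C,d)$ holds for every CQM $m$ if and only if $(C',d')$ dominates $(C,d)$. Moreover, the CQMs are exactly the rich measures that are monotone under dominance.*

*Proof.* By Theorem 1, dominance means that $d'$ becomes a $(C,d)$-consistent variant after renaming and rescaling. This relation is reflexive and transitive. A measure is monotone under it exactly when it satisfies Consistency and the two invariance axioms. This proves soundness and the last statement.

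For completeness, let $\mathcal U$ be the set of clustered data sets that dominate $(C,d)$, and suppose that $(C',d')\notin\mathcal U$. Let $\mathrm{Dunn}$ denote the smallest between-cluster distance divided by the largest within-cluster distance. Choose $L>\mathrm{Dunn}(C',d')$, and put
$$m=\mathrm{Dunn}+L\cdot1_{\mathcal U}.$$
Both terms are monotone under dominance, and $m(C',d')<L<m(C,d)$.

It remains to check Richness. Given a non-trivial clustering, set its within-cluster distances to $1$ and the others to $L+2$. Its value is at least $L+2$. Every other non-trivial clustering separates a pair at distance $1$ or joins a pair at distance $L+2$. Its Dunn index is then at most $1$, and its value is at most $L+1$. □

### 5.3 A Common Noise Law

The proof of completeness gave different points different error laws. Under a mild condition one law for all points suffices, and that law may be arbitrarily close to a Gaussian.

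**Theorem 3.** *Let $(p,p')$ realize $(d,d')$. Suppose that for all distinct $a\sim_Ca'$, some point of another cluster lies, in the configuration $p$, outside the closed ball with diameter $[p_a,p_{a'}]$. Fix $0<\eta\le1$. Then $d'$ is a $(C,d)$-consistent variant if and only if the Bayes error does not increase in any noise model where all points share an error law of the form*
$$(1-\eta)\,\mathcal N(0,\sigma^2I)+\eta\,\kappa,$$
*with $\sigma>0$ and $\kappa$ a radially non-increasing probability density.*

The hypothesis says that some angle $aba'$ is acute. It holds for every pair of distance functions in the nearly regular realization of Section 4.2.

*Proof.* One direction is Theorem 1. For the other, suppose that the change is not consistent. We first find a common law $\kappa$, and weights, for which accuracy strictly decreases. If a between-cluster pair has moved closer, the model in the proof of Theorem 1 already does so.

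Otherwise, some $a\sim_Ca'$ have moved apart. Let $o$ be the midpoint of $p_a$ and $p_{a'}$, take $b$ from the hypothesis, and choose $\rho$ with
$$\tfrac12|p_a-p_{a'}|<\rho<\min\big(\tfrac12|p'_a-p'_{a'}|,\ |p_b-o|\big).$$
The set $\Lambda=(B_a\cap B_{a'})\setminus B_b$ contains a neighborhood of $o$ for $p$, and is empty for $p'$.

Choose $R$ so that the $R$-ball about $b$ contains all three $\rho$-balls in both configurations. For $H\ge1$, let $\kappa$ be proportional to $H\,1_{|z|\le\rho}+1_{|z|\le R}$. Give $a,a',b$ weights proportional to $1/H,\,1/H,\,1$. Up to a common factor, the two cluster densities are
$$f_1=1_{B_a}+1_{B_{a'}}+\zeta,\qquad f_2=H\,1_{B_b}+1_{R\text{-ball about }b},$$
where $\int|\zeta|=O(1/H)$. Without $\zeta$, the function $(f_1-f_2)^+$ is the indicator of $\Lambda$. Therefore
$$\int\max(f_1,f_2)=\int f_2+\operatorname{vol}\Lambda+O(1/H).$$
Since $\int f_2$ is the same in both configurations, accuracy strictly decreases when $H$ is large.

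Now mix $\kappa$ with the Gaussian, and let $\sigma\to0$. The balls of radius $\sqrt\sigma$ about the data points are eventually disjoint. Each contains all but $o(1)$ of the mass of its own Gaussian, and together they contain $o(1)$ of the mass of each translate of $\kappa$. So in each configuration the accuracy tends to $1-\eta$ plus $\eta$ times the accuracy under $\kappa$. The strict decrease persists for small $\sigma$. □

## 6 New CQMs

The semantics also produces individual measures. Fix $0<\theta<1/2$ and a random vector $Z\in\mathbf R^n$ with a radially non-increasing density. Place a Euclidean data set in $\mathbf R^n$. For two clusters, consider the model that picks one of them with probability $1/2$, picks a uniform point of it, and adds $\sigma Z$. Let $\mathrm{err}(\sigma)$ be the largest Bayes error over all pairs of clusters.

**Definition 5** (Noise Tolerance). *The Noise Tolerance of a non-trivial clustering is $\tau=\inf\{\sigma>0:\mathrm{err}(\sigma)>\theta\}$, divided by the average within-cluster distance.*

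**Theorem 4.** *On Euclidean data, Noise Tolerance satisfies all four axioms, for every choice of $Z$ and $\theta$.*

*Proof.* There are constants $c_1,c_2>0$, depending only on $Z$ and $\theta$, such that for all $i\ne j$,
$$c_1\min_{x\not\sim_Cy}d(x,y)\ \le\ \tau\ \le\ c_2\operatorname{diam}(C_i\cup C_j).$$
The lower bound holds because the nearest-point rule can err only if $\sigma|Z|$ is at least half the smallest between-cluster distance. The upper bound holds because the total variation distance between $Z$ and $Z+v$ tends to $0$ with $v$. In particular, $\tau$ is positive and finite.

The invariance axioms are immediate. By Theorem 1, a consistent change cannot increase $\mathrm{err}(\sigma)$, so it cannot decrease $\tau$. It also cannot increase the denominator.

For Richness, set the distances within the clusters of $C$ to $1$ and the others to $R>1$. This distance function is Euclidean, and $C$ has value at least $c_1R$. A clustering that joins a pair at distance $R$ has denominator at least $R/n^2$, and hence value at most $c_2n^2$. Any other competitor properly refines $C$. It has two clusters whose union has diameter $1$, and hence value at most $c_2$. Take $R$ large. □

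## 7 Dependence on the Model

We now restrict attention to Euclidean data and to *Gaussian models*, in which the weights are arbitrary and all points have the error law $\mathcal N(0,\sigma^2I)$ for one $\sigma>0$. A change of distances is *Gaussian-valid* for $C$ if it does not increase the Bayes error in any Gaussian model.

Let $K$ be the Gram matrix of the points $p_x/\sigma$. Dividing the $f_i$ by the centered Gaussian density and using homogeneity gives
$$V_F=\mathbf E\,F(U_1,\dots,U_k),\qquad U_i=\sum_{x\in C_i}u_x,\qquad u_x=w_xe^{\xi_x-K_{xx}/2},\qquad \xi\sim\mathcal N(0,K).$$
Thus the ambient dimension plays no role.

Suppose that $F$ has been smoothed as in Section 4.1 and that every cluster has positive weight. Along $K_t=K+t\Delta$, Gaussian integration by parts, as in [12], gives
$$\frac{dV_F}{dt}=\frac12\sum_{x,y}\Delta_{xy}\,\mathbf E\big[F_{c(x)c(y)}(U)\,u_xu_y\big]. \tag{2}$$
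The terms involving first derivatives of $F$ cancel against the derivative of $-K_{xx}/2$. The growth bounds of Section 4.1 justify the computation.

**Lemma 2.** *A change from $p$ to $p'$ is Gaussian-valid if and only if*
$$\Big|\sum_x(\alpha_x-\beta_x)p'_x\Big|\ \ge\ \Big|\sum_x(\alpha_x-\beta_x)p_x\Big| \tag{3}$$
*whenever $\alpha$ is a probability vector on one cluster and $\beta$ is a probability vector on another.*

*Proof.* Assume (3), and let $\Delta=K'-K$. By continuity we may take all weights positive, and replace accuracy by its smoothing $F$. Let $\alpha^i$ be the restriction of $u/U_i$ to $C_i$. By (1), the symmetric matrix $(U_iU_jF_{ij})$ has zero row sums. So (2) equals
$$\frac12\,\mathbf E\sum_{i<j}\big(-U_iU_jF_{ij}(U)\big)\,(\alpha^i-\alpha^j)^{\mathsf T}\Delta\,(\alpha^i-\alpha^j).$$
This is non-negative by submodularity and (3).

Conversely, use the weights $(\alpha+\beta)/2$. With $Z$ a standard Gaussian, the accuracy is
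$$\frac12+\frac14\,\mathbf E\Big|\sum_x(\alpha_x-\beta_x)\,e^{\langle p_x,Z\rangle/\sigma-|p_x|^2/2\sigma^2}\Big|.$$
As $\sigma\to\infty$, dominated convergence shows that $\sigma$ times the second term tends to $\frac14\sqrt{2/\pi}\,\big|\sum_x(\alpha_x-\beta_x)p_x\big|$. Comparing $p$ with $p'$ gives (3). □

### 7.1 The Impossibility Returns

If Gaussian noise were the whole semantics, Consistency would have to be strengthened to cover all Gaussian-valid changes. The other axioms do not survive this.

**Theorem 5.** *For $n\ge3$, no measure on Euclidean data is scale invariant, rich, and non-decreasing under Gaussian-valid changes.*

*Proof.* Suppose that $m$ is such a measure. Call $C$ *separated* in $d'$ if its clusters have pairwise disjoint convex hulls. In that case the left side of (3) is bounded away from zero. So for every Euclidean $d$, the change from $d$ to $\lambda d'$ is Gaussian-valid when $\lambda$ is large, and $m(C,d')\ge m(C,d)$.

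Every $C$ is separated in the regular simplex. Hence $m(C,\cdot)$ has a maximum $T(C)$, which it attains whenever $C$ is separated.

Let $C$ minimize $T$ among non-trivial clusterings. Given $d$, order the points along a generic direction. Splitting off the first point, or the last, gives two different separated non-trivial clusterings. One of them, $C'$, differs from $C$, and
$$m(C',d)=T(C')\ge T(C)\ge m(C,d).$$
So $C$ is never the unique maximizer. □

### 7.2 No Bounded Axiomatization

Even if Scale Invariance and Richness are given up, the Gaussian-valid changes cannot be described by axioms of Kleinberg's kind.

**Definition 6** ($r$-Point Axiom). *An $r$-point axiom is a family $\mathcal P$ of changes $(Y,C,d,d')$ with $|Y|\le r$, closed under renaming. Here $C$ may be any partition of $Y$. The axiom covers a change if every restriction of that change to at most $r$ points belongs to $\mathcal P$. It asserts that covered changes do not decrease quality.*

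For example, Consistency is a 2-point axiom and Scale Invariance is a 4-point axiom.

A change is *derivable* from a collection of axioms if it is a finite composition of changes between Euclidean data sets, each of which is covered by one of the axioms, renames the points, or appends coordinates to the data.

**Theorem 6.** *Fix $r$, and take any collection of $r$-point axioms that, on Euclidean data, cover only Gaussian-valid changes. Then some Gaussian-valid change of a 2-clustering is not derivable from them.*

The strategy of imitating a structure on all of its small subsets goes back to Scott and Suppes [19]. Matrices of the kind used below, and their zeros, are studied in [10].

*Proof.* Consider clusterings $\{A,\{b\}\}$, and describe a data set by the Gram matrix of $A$ with $b$ at the origin. By Lemma 2, a change is Gaussian-valid exactly when the increment $M$ of this matrix is *copositive*, meaning that $v^{\mathsf T}Mv\ge0$ for all $v\ge0$. Appending coordinates adds a positive semidefinite matrix.

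Let $s=\max(r,2)$, and let $A$ be the set of edges of the complete graph on $2s+1$ vertices. Put $M_{ef}=s-1$ if the edges $e,f$ meet, including when $e=f$, and $M_{ef}=-1$ otherwise.

The Motzkin–Straus theorem [18] says that, for a graph with adjacency matrix $E$, the minimum of $v^{\mathsf T}(I+E)v$ over probability vectors is the reciprocal of the independence number. Here $M=s(I+E)-J$, where $J$ is the all-ones matrix and $E$ belongs to the line graph. Its independent sets are matchings, of size at most $s$. So $M$ is copositive.

*Claim: if $M=P+Q$ with $P,Q$ symmetric and copositive, then $P=tM$ for some $t\in[0,1]$.*

Let $S$ be a matching with $s$ edges. Its indicator $1_S$ is a zero of the quadratic form of $M$, and hence of those of $P$ and $Q$. It minimizes these forms on the orthant, so $P1_S\ge0$ and $Q1_S\ge0$. If $e$ meets exactly one edge of $S$, then $(M1_S)_e=0$, and therefore $(P1_S)_e=0$.

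Take distinct vertices $i,j,l$ and a perfect matching $T$ of the remaining vertices. Apply the last conclusion to $T\cup\{ij\}$ and to $T\cup\{il\}$, and subtract. This gives
$$P_{e,ij}=P_{e,il}\qquad\text{for all }e\in T\cup\{ij,il\}.$$

The cases $e=ij$ and $e=il$ show that $P$ takes a single value $\mu$ on all pairs of edges that meet, because the line graph is connected.

Any edge $e$ that avoids $i,j,l$ belongs to some such $T$. So $P_{ef}$ takes one value $\nu_e$ on all edges $f$ disjoint from $e$. By symmetry, $\nu_e=\nu_f$ for disjoint $e,f$. Two edges that meet are both disjoint from a third, so $\nu_e$ is a constant $\nu$.

Finally, $1_S^{\mathsf T}P1_S=0$ gives $\mu+(s-1)\nu=0$. Thus $P=tM$. The diagonals of $P$ and $Q$ are non-negative, so $t\in[0,1]$. This proves the claim.

Let $L=s|A|$, and consider the change from $L(I+J)$ to $L(I+J)+M$. Both matrices are positive definite, the first describes a regular simplex, and the change is Gaussian-valid. Suppose that it is derivable.

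The rules are closed under renaming, so all renamings can be moved to the beginning, where they fix the simplex. The other steps have copositive increments that sum to $M$. By the claim, the first non-zero step goes from $L(I+J)$ to $L(I+J)+tM$, with $0<t\le1$.

This step does not append coordinates. Indeed, $1_S^{\mathsf T}M1_S=0$, while $(M1_S)_e=s$ for an edge $e$ that meets two edges of $S$, so $M$ is not positive semidefinite. Hence some axiom covers the step.

Now take a set $A^*$ of $s+1$ points, and the change on $A^*\cup\{b\}$ from $L(I+J)$ to $L(I+J)+t(sI-J)$. Both matrices are again positive definite. Each restriction of this change to at most $r$ points is a copy of a restriction of the covered step to a subset of $S\cup\{b\}$. So the same axiom covers this change. But
$$\mathbf 1^{\mathsf T}(sI-J)\mathbf 1=-(s+1)<0,$$
so the change is not Gaussian-valid. This is a contradiction. □

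### 7.3 Which Scores Respect Consistency

Finally, the class of scores in Theorem 1 is the largest possible.

**Theorem 7.** *Let $C$ be a clustering with $k$ clusters, and let $F$ be a score. Then $V_F$ is non-decreasing under all realized consistent changes, in all noise models, if and only if $F$ is submodular.*

*Proof.* One direction is Theorem 1. For the other, note that $V_{F^\epsilon}$ is an average of values of $V_F$ with rescaled weights. So $F^\epsilon$ inherits the property.

Choose one point $x_i$ from each cluster and give it weight $w_i>0$. Give all other points weight zero. Use standard Gaussian noise and the Gram matrix $K=\gamma I$. Slightly lowering the entries $(x_i,x_j)$ and $(x_j,x_i)$ increases one between-cluster distance and changes no other distance. So (2) gives
$$\mathbf E\big[F^\epsilon_{ij}(U)\,U_iU_j\big]\le0.$$
Letting $\gamma\to0$ yields $F^\epsilon_{ij}(w)\le0$ for all $i\ne j$ and all positive $w$. Hence $F^\epsilon$ is submodular, and so is its limit $F$. □

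For example, guessing the cluster by sampling from the posterior, which is the default rule in [22], has the score $F(u)=\sum u_i^2/\sum u_i$. Since $F_{12}(e_3)=2>0$, this score respects Consistency for two clusters but not for three or more.

## 8 Conclusions

We have given the axioms of clustering quality a semantics for which they are sound and complete. Consistent changes are exactly those that never make cluster membership harder to infer, in any noise model. Thus the comparisons that the axioms leave undecided are those that fail in some model, under every choice of names and unit. Committing to Gaussian noise brings back an impossibility theorem and rules out a bounded axiomatization. Under a mild geometric condition, arbitrarily small contamination restores Kleinberg's condition.

The semantics concerns the evaluation of a given clustering. It does not justify Consistency as a demand on algorithms, and in block models such changes can make an unknown clustering harder to find [17]. This supports the decision in [1] to impose the principle on quality measures rather than on clustering functions.
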